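# Global Optimization in Polylogarithmic Time via Annealing of the Softmin Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Softmin swarm of Saviozzi, Agazzi, Carlei and Romito couples noisy gradient descents through a learning rate that turns negative for particles with high objective values. The known bound on its escape time holds at fixed inverse temperature $\beta$ and is exponential in the inverse noise $1/\sigma$. We ask how much can be gained by varying $\beta$ alone, with the noise kept small. We prove that one schedule, geometric decay with random restarts, brings the best particle within expected error $O(\sigma)$ of the global minimum in time $(\log 1/\sigma)^C$. This holds from every initial configuration, for any number $n\ge2$ of particles, and for an open dense set of smooth objectives on a torus of any dimension. No schedule can take less than logarithmic time. We also find the exact critical rate of geometric decay for leaving a local minimum. Constant schedules, and the log-sum-exp interaction under any schedule, need time at least of order $1/\sigma$.

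## 1 Introduction

Local minima are the basic obstacle for gradient methods on non-convex objectives. Brownian noise of intensity $\sigma$ lets a particle leave them, but an error of order $\sigma$ is then paid for with a waiting time exponential in $1/\sigma$ [11].

Saviozzi, Agazzi, Carlei and Romito [17] proposed to shorten this wait by letting $n$ particles interact through the Softmin Energy
$$J_\beta(\mathbf x)=\sum_{k=1}^n w_kf(x_k),\qquad w_k=\frac{e^{-\beta f(x_k)}}{\sum_i e^{-\beta f(x_i)}} .$$
Their dynamics is the noisy gradient flow of $nJ_{\beta_t}$:
$$dX^k_t=-A_{t,k}\nabla f(X^k_t)\,dt+\sqrt{2\sigma}\,dB^k_t,\qquad A_{t,k}=nw_k\big[1-\beta_t\big(f(X^k_t)-J_{\beta_t}(\mathbf X_t)\big)\big].\tag{1}$$
A particle descends when its value is below the threshold $J_\beta+1/\beta$ and climbs when it is above. For fixed $\beta$, the estimate in [17] for the time to leave a basin has the form $e^{V/\sigma}$. That paper also recommends decreasing $\beta$, and uses geometric decay in its experiments, but gives no estimate for a varying schedule.

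This leaves a natural question: *how fast can the swarm reach the global minimum if $\sigma$ stays small and only $\beta$ is varied?*

One might expect at best the diffusive time $1/\sigma$. Indeed, $A_{t,k}$ is a scalar, so without noise each particle stays on one gradient orbit and never changes basin. We show that the answer is a power of
$$L:=\log(1/\sigma).$$
Over such a time the accumulated Brownian increments tend to zero.

Throughout, $f$ is a smooth function on the flat torus $\mathbb T^d$ and $n\geq2$. Constants $c,C>0$ may depend on $f$, $d$, $n$ and other fixed parameters, but never on $\sigma$.

### 1.1 Contribution

**Global Convergence in Polylogarithmic Time.** We give a random schedule that depends only on $\sigma$ and does not observe the particles. Under it,
$$\mathbb E\min_kf(X^k_t)\le\min f+C\sigma\qquad\text{for all }t\ge L^C,$$
from every initial configuration (Theorem 3.4). The hypothesis is a geometric condition on $f$, which we prove to be open and dense in $C^\infty(\mathbb T^d)$ (Theorem 2.4).

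**A Sharp Critical Decay Rate.** As $\beta$ decreases, the threshold rises and can push particles ahead of it. Let $\lambda$ be the largest Hessian eigenvalue at a local minimum. Under geometric decay at rate $\gamma$, this mechanism works for $\gamma<2\lambda a_n$ and fails for $\gamma>2\lambda a_n$, where $a_n\sim\frac14\log n$ is explicit. No schedule, even with feedback, leaves the minimum before time $L/(2\lambda a_n)-O(1)$ (Theorem 3.1).

**Necessity of Decay and of Hill-Climbing.** If $\beta$ never decreases, or if the learning rates are never negative, escape takes time at least of order $1/\sigma$ (Theorem 3.1). So the two features advocated in [17] together give an exponential gain over either one alone.

### 1.2 Related work

**Softmin Energy.** The closest work is [17], from which we take the model (1) and the idea of a geometrically decaying $\beta$. We use none of its theorems.

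**Annealing and swarm methods.** The exponential time scale of Langevin dynamics and simulated annealing is identified in [11]. Dong and Tong [7] and Kontoyiannis and Meyn [14] obtain a logarithmic dependence on the accuracy by combining gradient descent with Langevin explorers whose temperature does not vanish with the accuracy. In [3, 5, 8] the noise depends on the local density, on a particle's mass, or on the objective value. In our setting every particle has the same vanishing noise at all times. We know of no earlier polylogarithmic guarantee of global convergence for a gradient swarm in this regime.

**Ascent and descent flows.** Alternating ascent and descent underlies the min–max digraph of Jongen and coauthors, which is generically strongly connected on a closed manifold; see [9]. That statement allows the direction of departure from an extremum to be chosen. Small isotropic noise gives no such choice: it leaves an unstable equilibrium in logarithmic time, along the most unstable direction [13, 1]. Relatedly, Belabbas showed that almost all of a small ball around a generic maximum flows to at most two minima; see [2]. Theorem 2.4 is what overcomes this restriction. The methods of [4, 12] leave basins using Hessian information, which (1) does not have.

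**Controllability.** Theorem 2.4 is modelled on Lobry's theorem that generic pairs of vector fields are controllable [16], and on accessibility in partially hyperbolic dynamics [6]. It needs its own proof, because both of our direction fields are determined, non-locally, by the single function $f$.

### 1.3 Structure of the paper

Section 2 contains the deterministic results on the learning rates and on the gradient flow of $f$. Section 3 treats the noisy dynamics, first near one minimum and then globally. All proofs are given in Appendix A.

## 2 Gradient Flow Geometry for Softmin Energy

### 2.1 Speed of ascent

Write $y_k=\beta(f(x_k)-\min_if(x_i))$, and let $A_k$ be the learning rate in (1), which is a function of $y=(y_1,\dots,y_n)$. Let $r_n>2$ be the unique root of $(r-2)e^r=(n-1)(r+2)$ in $(2,\infty)$, and set
$$a_n=\frac{n(r_n-2)}{4(n-1)},\qquad r_*=2+\log n .$$
Then $a_2\approx0.20$, $a_{100}\approx0.85$, and $a_n\sim\frac14\log n$.

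**Lemma 2.1.**

(a) *We have $|A_k|\le Ce^{-y_k/2}$. Moreover, $A_k\ge1$ if $y_k=0$, $A_k\ge\frac14$ if $y_k\le\frac12$, and $A_k\le-e^{-y_k}$ if $y_k\ge r_*$.*

(b) *If $g_k\ge0$ is a non-decreasing function of $f(x_k)$, then $\sum_k(-A_k)_+\,g_k\le a_n\sum_kg_k$.*

(c) *If $y_1=0$, $y_k=r_n$, and $y_i\ge r_n$ for all $i\ge2$, then $-A_k\ge a_n$.*

*Proof.* See Appendix A.1. ∎

### 2.2 Accessibility of the global minimum

Let $\Phi_t$ be the flow of $-\nabla f$. At a local extremum $p$, the sign $\pm$ means $+$ for a minimum and $-$ for a maximum. Put $\Lambda_p=\pm\nabla^2f(p)$, and define the basin $\mathcal B_p=\{x:\Phi_t(x)\to p\text{ as }t\to\pm\infty\}$.

**Definition 2.2 (Non-resonance).** The function $f$ is *non-resonant* if it is Morse, its critical points have distinct values, and at each local extremum $p$ the eigenvalues $\mu_1,\dots,\mu_d$ of $\Lambda_p$ are simple and satisfy $\mu_i\ne\sum_jk_j\mu_j$ for all integers $k_j\ge0$ with $\sum_j k_j\ge2$.

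For such $f$, let $x_*$ be the global minimizer. Let $\lambda_p$ be the largest eigenvalue of $\Lambda_p$, with unit eigenvector $v_p$. Sternberg's linearization theorem [18], extended to the whole basin (see [15]), provides a smooth diffeomorphism
$$h_p:\mathcal B_p\to\mathbb R^d,\qquad h_p(p)=0,\quad Dh_p(p)=I,\quad Dh_p\,\nabla f=\pm\Lambda_ph_p .\tag{2}$$

Suppose a particle follows its orbit until it is very close to $p$, receives a small kick, and then reverses its motion. By (2), the component of the kick along $v_p$ is amplified much more than the others. The resulting displacement is of the following kind.

**Definition 2.3 (Slides and Accessibility).** A *slide* is a curve in a basin $\mathcal B_p$ that $h_p$ maps onto a segment parallel to $v_p$. A non-resonant $f$ is *accessible* if the following holds for each local minimum $m\ne x_*$: the two points $h_m^{-1}(v_m)$ and $h_m^{-1}(-v_m)$, and every local minimum other than $m$, can each be joined to $\mathcal B_{x_*}$ by a finite chain of slides avoiding $m$.

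**Theorem 2.4.** *For every $d\ge1$, the accessible functions form an open dense subset of $C^\infty(\mathbb T^d)$. For $d=1$, every non-resonant function is accessible.*

*Proof.* See Appendix A.1. A typical orbit runs from a maximum to a minimum, so it carries two slide directions. A small, rapidly oscillating perturbation of $f$ makes their Lie brackets span all directions transverse to the flow. The same perturbation lets slides cross the boundaries between basins. ∎

## 3 Hitting Times

### 3.1 Exit times from a local minimum

Let $f$ be non-resonant, start all particles at a local minimum $m$, and define
$$\tau_\delta=\inf\{t:\max_kf(X^k_t)\ge f(m)+\delta\},\qquad \gamma_c=2\lambda_ma_n .$$
In this subsection a schedule is any positive progressively measurable process, so feedback is allowed.

**Theorem 3.1.** *Let $\delta>0$ be sufficiently small. The following hold for small $\sigma$ and all $t\ge0$.*

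(i) *Under every schedule, $\mathbb P(\tau_\delta\le t)\le C\sigma e^{\gamma_ct}$.*

(ii) *Let $\beta_t=\sigma^{-1}e^{-\gamma t}$. If $\gamma>\gamma_c$, then $\mathbb P(\tau_\delta\le t)\le C\sigma^{1-\gamma_c/\gamma}+C\sigma t$. If $0<\gamma<\gamma_c$, and $\delta$ is small enough depending on $\gamma$, then*
$$\liminf_{\sigma\to0}\mathbb P(\tau_\delta\le L/\gamma)>0 .$$

(iii) *Under every non-decreasing schedule, $\mathbb P(\tau_\delta\le t)\le C\sigma t$. The same bound holds if the $A_{t,k}$ are replaced by any bounded, non-negative, progressively measurable rates.*

*Proof.* See Appendix A.2. ∎

**Remark 3.2 (Comparison with Log-Sum-Exp).** The energy $-\beta^{-1}\log\sum_ke^{-\beta f(x_k)}$ gives the rates $nw_k\ge0$. By (iii), no schedule lets it escape faster than free diffusion. For the Softmin Energy, (iii) covers every constant $\beta$, however it is tuned to $\sigma$.

### 3.2 Convergence to the global minimum

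**Definition 3.3 (Restarted Geometric Schedule).** At the times of a Poisson process of rate $L^{-5}$, draw a new value of $\log\beta$ uniformly from $[-L^3,L^3]$. Between these restarts, let $\dot\beta_t=-L^{-2}\beta_t$. All these choices are independent of each other and of the Brownian motions.

**Theorem 3.4.** *Let $f$ be accessible and $n\ge2$. There are $C,\sigma_0>0$ such that, for $\sigma<\sigma_0$, the dynamics (1) under the restarted geometric schedule satisfies*
$$\mathbb E\Big[\min_kf(X^k_t)\Big]\le\min f+C\sigma\qquad\text{for all }t\ge(\log1/\sigma)^C,$$
*for every initial configuration and every $\beta_0>0$.*

*Proof.* The complete argument is in Appendix A.2; we outline it here. The lowest particle always descends, so it preserves the best value found. Depending on the value drawn at a restart, another particle does one of three things.

- **Descent.** For small $\beta$, it moves down its orbit.
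- **Pause.** For very large $\beta$, it diffuses freely.
- **Ascent.** If $1/\beta$ is a suitable fraction of its height above the lowest particle, it moves up its orbit.

Moving close to an extremum, pausing, and moving back performs a slide. Accessibility supplies a chain of slides to a better basin, and its length does not depend on $\sigma$. The schedule draws the required finite sequence of restarts with probability at least $L^{-C}$. ∎

**Remark 3.5 (Optimality).** By Theorem 3.1(i), a swarm started at a non-global minimum needs time of order $L$ under any schedule. Thus only the power of the logarithm can be improved.

## 4 Conclusion

Varying $\beta$ changes the way the Softmin swarm crosses barriers. By reversing the gradient flow it amplifies ordinary fluctuations, and so it does not have to wait for a large deviation. For an open dense set of objectives, these amplified fluctuations reach the global minimum in polylogarithmic time.

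### 4.1 Limitations and Future Works

The results are asymptotic as $\sigma\to0$ with $f$, $d$ and $n$ fixed. The exponent in Theorem 3.4 depends on the number of slides required. We make no claim about its growth with the dimension, or about the practical efficiency of this schedule, and we do not study time discretization.

Theorem 3.1 is local and also holds on $\mathbb R^d$. Theorem 3.4 uses compactness, since a particle changes basin by sliding in the basin of a local maximum.

We do not know whether a schedule that ignores $f$ can achieve time $O(L)$, or whether accessibility can be dropped.

## Appendix A. Technical Proofs

### A.1 Proofs of Section 2

**Proof of Lemma 2.1.** Put $\bar y=\sum_iw_iy_i$, $\eta(w)=-w\log w$ and $H=\sum_i\eta(w_i)$. Then
$$A_k=nw_k(1-y_k+\bar y),\qquad e^{-y_k}\le nw_k\le ne^{-y_k},\qquad 0\le\bar y=H-\log\sum_ie^{-y_i}\le\log n .$$
These relations give (a).

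At $y=(0,r,\dots,r)$, each particle $k\ge2$ has
$$-A_k=\alpha(r):=\frac{n\big((r-1)e^r-(n-1)\big)}{(e^r+n-1)^2}.$$
The derivative $\alpha'(r)$ has the sign of $(n-1)(r+2)-(r-2)e^r$. Hence $\max_{r\ge0}\alpha(r)=\alpha(r_n)=a_n$.

For (b), order the particles so that $f(x_1)\ge\dots\ge f(x_n)$. Fix $\ell<n$ and let $q=w_1+\dots+w_\ell$. Since $y_k-\bar y=-\log w_k-H$,
$$-\frac1n\sum_{k\le\ell}A_k=(1-q)\sum_{k\le\ell}\eta(w_k)-q\sum_{k>\ell}\eta(w_k)-q .$$
Keep $q$ fixed. By concavity, the first sum on the right is largest when its weights all equal $q/\ell$. The remaining weights lie in the simplex $\{w_k\ge q/\ell,\ \sum_{k>\ell}w_k=1-q\}$. The second sum is smallest at a vertex, where all but one of them equal $q/\ell$.

These extremal weights come from a permutation of some $(0,r,\dots,r)$ with $r\geq0$. Therefore $-\sum_{k\le\ell}A_k\le\ell a_n$. The indices with $A_k<0$ form an initial segment that excludes $n$, so $\sum_{k\le\ell}(-A_k)_+\le\ell a_n$ for all $\ell\le n$. Summation by parts gives (b).

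For (c), the value of $\bar y$ at $(0,r_n,\dots,r_n)$ is $y_0=(r_n-2)/2$. The function $(y-y_0)e^{-y}$ decreases for $y\ge r_n$. Under the hypothesis of (c) we thus have $\sum_i(y_i-y_0)e^{-y_i}\le0$, that is, $\bar y\le y_0$. Also $w_k\ge(e^{r_n}+n-1)^{-1}$. Hence $-A_k\ge\alpha(r_n)$. ∎

**Proof of Theorem 2.4.**

*Step 1: openness, and the case $d=1$.* Morse functions are open and dense. Near a given one, non-resonance excludes only finitely many relations among critical values and eigenvalues. It is therefore also open and dense.

At a minimum $p$, let $Q$ be the Taylor polynomial of $h_p$ of a degree $k$ with $k\min_i\mu_i>\lambda_p$. By non-resonance, (2) determines its coefficients as continuous functions of $f$. We have $h_p=\lim_{t\to\infty}e^{t\Lambda_p}Q\circ\Phi_t$, as in [15]. The $t$-derivative of this expression is $O(e^{\lambda_pt}|\Phi_t(x)-p|^{k+1})$, so the convergence is locally uniform in $(f,x)$.

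Thus $h_p$, and hence $h_p^{-1}$, depends continuously on $f$, uniformly on compact sets. The same holds at maxima. A finite chain of slides, specified by its extrema and its signed lengths in the charts, therefore persists under small changes of $f$. It still avoids $m$ and ends in $\mathcal B_{x_*}$. This proves openness.

If $d=1$, the basins are open arcs covering the circle, and every closed subarc of a basin is a slide. The circle minus $m$ is connected, so $f$ is accessible. From now on $d\ge2$.

*Step 2: three generic properties.* Fix a non-resonant $f_0$ and a union $\mathcal U$ of small disjoint closed balls centred at its critical points. Let $\mathcal F$ be the set of smooth functions that equal $f_0$ on $\mathcal U$ and have no further critical points. This is an open subset of a closed affine subspace of $C^\infty$, hence a separable Baire space. It suffices to show that a residual subset of $\mathcal F$ is accessible.

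Call $h_p^{-1}(\mathbb Rv_p)$ the *axis* of $p$. Let $E^+$ be the union of the axes of the minima and the stable manifolds, under $\Phi$, of all other critical points. Define $E^-$ in the same way for $-f$. The complement of $E^+$ consists of the basins of the minima with their axes removed. So $E^+$ is closed, and likewise $E^-$. Both sets contain all critical points.

The set $E^+$ is a countable union of *pieces* $\Phi_{-j}(\Sigma)$, $j\in\mathbb N$, where $\Sigma\subset\mathcal U$ is a local axis or local stable manifold that does not depend on $f\in\mathcal F$. Each piece is an embedded submanifold of positive codimension, is tangent to the flow, and depends continuously on $f$. The same applies to $E^-$.

By (2), the flow maps slides to slides, and a slide is tangent to the flow only on the axis. Take a local section transverse to the flow, and project slides onto it along orbits. Off $E^+$, the slides of minima give a line field, spanned by a non-vanishing vector field $u^+$. Off $E^-$, the slides of maxima give $u^-$. These line fields are preserved when one section is carried to another by the flow.

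We will show that the following properties hold for a residual set of $f\in\mathcal F$.

- **(G1)** Pieces of $E^+$ and of $E^-$ meet transversally at non-critical points.
- **(G2)** Off $E^+\cup E^-$, the fields $u^+,u^-$ and their iterated Lie brackets span the tangent space of the section.
- **(G3)** If $x\notin E^-$ lies on a piece of $E^+$, then $x$ is an isolated intersection of that piece with the slide through $x$ in the basin of a maximum. The symmetric statement holds for $-f$.

*Step 3: these properties imply accessibility.* Call two non-critical points equivalent if they are joined by finitely many slides and orbit segments containing no critical point.

The Chow–Rashevskii theorem states that vector fields whose iterated brackets span every tangent space of a connected manifold join any two of its points by finitely many integral curves. So by (G2), each point outside $E^+\cup E^-$ is interior to its class.

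Let $x\in E^+\setminus E^-$. The slide through $x$ in the basin of a maximum $p$ avoids $E^-$, and by (G3) it meets $E^+$ in a countable set. It therefore contains a point $x'\notin E^+\cup E^-$. Translation in the chart $h_p$ maps a small neighbourhood of $x$ onto one of $x'$, and preserves classes. Hence $x$ is interior to its class. The same holds on $E^-\setminus E^+$.

By (G1), the closed set $E^+\cap E^-$ is a countable union of submanifolds of codimension at least two. Its complement $\mathcal O$ is therefore connected and dense. It follows that $\mathcal O$ lies in one class and meets $\mathcal B_{x_*}$.

The axis of a minimum cannot meet a piece of $E^-$ transversally at a non-critical point, because both are tangent to the flow. So the non-critical points of these axes lie in $\mathcal O$. Each minimum is joined to such a point by a slide along its own axis. This gives all the chains required by Definition 2.3, except that they may contain orbit segments.

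An orbit segment can be removed by applying the inverse flow map to the rest of the chain. This operation preserves slides, avoidance of $m$, and $\mathcal B_{x_*}$.

*Step 4: reduction to a flow box.* Fix one of (G1)–(G3), the labels of the pieces it mentions, and a pair $(f_1,x_1)$ to which it applies. We find a neighbourhood $\mathcal N\times V$ of this pair such that, for an open dense set of $f\in\mathcal N$, the property holds wherever it applies in $V$. Countably many such neighbourhoods cover all pairs, so Baire's theorem then finishes the proof.

The conditions obtained below are non-vanishing conditions on finitely many derivatives over a compact set, so they are open in $f$. It remains to obtain them by an arbitrarily small perturbation of any $f$ near $f_1$. All the choices and neighbourhood sizes below can be taken uniform for such $f$.

The orbit of $x_1$ joins two different critical points, so it leaves $\mathcal U$. Outside $\mathcal U$, take a flow box around this orbit with coordinates $(s,\xi)\in\mathbb R\times\mathbb R^{d-1}$, where $s=f$ and $\xi$ is constant on orbits. Then $\nabla s\perp\nabla\xi_i$. Let $G$ be the positive definite matrix with entries $\nabla\xi_i\cdot\nabla\xi_j/|\nabla f|^2$.

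Replace $f$ by $f+b(s)\psi(\xi)$, where $b\ge0$ is a fixed bump function, $\psi$ is small, and the product is supported inside the box. The new orbits solve
$$\frac{d\xi}{ds}=\frac{b(s)\,G(s,\xi)\nabla\psi(\xi)}{1+b'(s)\psi(\xi)}.\tag{3}$$
Let $P$ be the resulting map from the bottom face to the top face. Put $\bar G(\xi)=\int b\,G\,ds$, which is positive definite.

An orbit crosses the box at most once, since the function is monotone along it. So $u^+$ and the traces of the pieces of $E^+$ on the bottom face are unchanged. The same is true of $u^-$ and $E^-$ on the top face. Only the identification $P$ between the faces changes.

*Step 5: the perturbations.* In each case we multiply $\psi$ by a fixed cutoff, and work on a compact neighbourhood of the orbit inside the region where the cutoff equals one.

For (G1), take $\psi=\kappa\cdot\xi$. By (3), $\partial_\kappa P|_{\kappa=0}=\bar G$ is invertible. The parametric transversality theorem gives (G1) for almost every small $\kappa$.

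For (G2) and (G3), choose a basis $\kappa_1,\dots,\kappa_{d-1}$ of $\mathbb R^{d-1}$ such that the numbers $|\kappa_i\cdot u^-|$ are non-zero and distinct throughout a sufficiently small neighbourhood. For (G2), require the same of the numbers $|\kappa_i\cdot u^+|$. For an integer $K\ge3$, put
$$\psi=N^{-K}\sum_i\sin(N\kappa_i\cdot\xi).$$
This tends to zero in $C^{K-1}$ as $N\to\infty$. Since $K$ is arbitrary, the perturbation can be made arbitrarily small in $C^\infty$.

Write $O_N(a)$ for a term whose derivatives of each order $j\geq0$ are $O(aN^j)$. In the variable $N\xi$, the vector field in (3) is $O(N^{2-K})$ together with all its derivatives. One Picard iteration gives $P(\xi)=\xi+\bar G\nabla\psi+O_N(N^{3-2K})$. The pull-back of $u^-$ to the bottom face is therefore
$$\tilde u=(DP)^{-1}u^-\circ P=u^-+N^{2-K}\sum_i\sin(N\kappa_i\cdot\xi)\,z_i+O_N(N^{1-K}),\qquad z_i=(\kappa_i\cdot u^-)\,\bar G\kappa_i .$$
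The vectors $z_i$ form a basis.

In case (G3), let $\varphi$ be a function with $d\varphi\ne0$ that vanishes on the trace of the piece. Repeated differentiation gives, for each fixed $k\ge K$, in cases (G2) and (G3) respectively,
$$N^{K-2-k}\operatorname{ad}_{u^+}^k\tilde u=\sum_i(\kappa_i\cdot u^+)^k\sin^{(k)}(N\kappa_i\cdot\xi)\,z_i+O(1/N),\tag{4}$$
$$N^{K-2-k}\,\tilde u^{\,k+1}\varphi=\sum_i(\kappa_i\cdot u^-)^k\sin^{(k)}(N\kappa_i\cdot\xi)\,d\varphi(z_i)+O(1/N).\tag{5}$$

Suppose the numbers $|\omega_i|$ are non-zero and distinct, and $c\in\mathbb R^{d-1}$ is a unit vector. Then the $2(d-1)$ quantities
$$\sum_ic_i\,\omega_i^k\sin^{(k)}(\alpha_i),\qquad K\le k<K+2(d-1),$$
cannot all vanish. Indeed, writing the sines as exponentials gives a Vandermonde system with the distinct non-zero nodes $\pm\sqrt{-1}\,\omega_i$. By compactness, the largest of their absolute values is bounded below, uniformly in $c$, in the phases $\alpha_i$, and locally in $\omega$.

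Consequently, for large $N$, no non-zero covector annihilates all the brackets in (4). This is (G2). Likewise, at every point one of the derivatives in (5) is non-zero. So the zeros of $\varphi$ along integral curves of $\tilde u$ are isolated, which is (G3). Its symmetric half follows by applying the argument to $-f$. ∎

### A.2 Proofs of Section 3

For a given local minimum $m$, write $F=f-f(m)$, $F_k=F(X^k_t)$, $\underline F=\min_kF_k$ and $\overline F=\max_kF_k$. Itô's formula gives
$$dF_k=\big(-A_k|\nabla f|^2+\sigma\Delta f\big)\,dt+\sqrt{2\sigma}\,\nabla f\cdot dB^k .\tag{6}$$
By Tanaka's formula, $\underline F$ obeys (6) with $k$ a lowest particle, minus a non-decreasing process. Similarly, $\overline F$ obeys (6) with $k$ a highest particle, plus a non-decreasing process.

We say that a process has *drift at most $b$* if subtracting $\int b\,dt$ leaves a local supermartingale. By Lemma 2.1(a), $\underline F$ has drift at most $C\sigma$.

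While $X^k\in\mathcal B_p$, let $\dot\theta_t=\pm A_{t,k}$. Then (2) gives
$$d\big(e^{\theta_t\Lambda_p}h_p(X^k_t)\big)=e^{\theta_t\Lambda_p}\big(\sqrt{2\sigma}\,Dh_p\,dB^k+\sigma\Delta h_p\,dt\big).\tag{7}$$

**Proof of Theorem 3.1.** Take $\delta\le\frac12$ small, stop all processes at $\tau_\delta$, and drop the index $m$.

*(i)* Taylor's formula gives $|\nabla f|^2\le2\lambda F(1+K\sqrt F)$ near $m$, for some $K$. The function $g(r)=r(1+K\sqrt r)^{-2}$ is increasing and concave, with $g'(r)=(1+K\sqrt r)^{-3}$. The composition $g\circ F$ is $C^2$, and $g'(F)|\nabla f|^2\le2\lambda g(F)$.

By Lemma 2.1(b), $W=\sum_kg(F_k)$ has drift at most $\gamma_cW+C\sigma$. Grönwall's inequality gives $\mathbb EW_{t\wedge\tau_\delta}\le C\sigma e^{\gamma_ct}$. Since $W_{\tau_\delta}\ge g(\delta)$, (i) follows.

*(ii), $\gamma>\gamma_c$.* The preceding bound at time $L/\gamma$ is $C\sigma^{1-\gamma_c/\gamma}$. After that time $\beta\le1$, so all $y_k\le\frac12$ and all $A_k>0$. From then on $W$ has drift at most $C\sigma$, which proves the claim.

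*(ii), $\gamma<\gamma_c$.* Fix a small $\varepsilon>0$. Take $\delta$ so small that $F=(1+O(\varepsilon))\frac12\langle h,\Lambda h\rangle$ before $\tau_\delta$. Let $R>1/\varepsilon$ be a large constant, and define $t_0$ by $\frac\lambda2R^2e^{-\gamma t_0}=r_n$.

In the variables $(X^k-m)/\sqrt\sigma$, the drift is bounded on bounded sets, uniformly in $\sigma$. By Girsanov's theorem, with probability bounded below we have $\tau_\delta>t_0$ and
$$|h(X^1_{t_0})|\le\sqrt\sigma,\qquad|h(X^k_{t_0})-R\sqrt\sigma\,v|\le\sqrt\sigma\quad(k\ge2).$$
Condition on this event.

For $k\ge2$ put $s_k(t)=-\int_{t_0}^tA_{s,k}\,ds$. Let $\zeta$ be the minimum of $\tau_\delta$ and the first time at which some $s_k(t)\le\gamma(t-t_0)/(2\lambda)-1$. Before $\zeta$, the matrices $e^{-s_k\Lambda}$ are bounded by a decaying exponential. So (7) and Doob's inequality give
$$\mathbb E\sup_{t_0\le t\le\zeta}\big|e^{-s_k\Lambda}h(X^k_t)-h(X^k_{t_0})\big|^2\le C\sigma .$$
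Also, $e^{-\gamma t}(\underline F/\sigma+C)$ is a non-negative supermartingale whose value at $t_0$ is $O(R^{-2})$. For large $R$, with probability at least $\frac12$ we therefore have, throughout $[t_0,\zeta]$,
$$\beta_t\underline F\le\varepsilon,\qquad\beta_tF_k=(1+O(\varepsilon))\,q_k,\qquad q_k:=r_ne^{2\lambda s_k-\gamma(t-t_0)}\quad(k\ge2).$$
In particular, particle 1 is the lowest.

Initially all $q_k=r_n$. Suppose that at some time $q_k=r_n$ and $q_i\ge r_n$ for all $i\geq 2$. Then $y$ is within $O(\varepsilon)$ of a vector as in Lemma 2.1(c). The rate $A_k$ has bounded derivatives in $y$, so
$$\frac d{dt}\log q_k\ge2\lambda a_n-\gamma-O(\varepsilon)>0 .$$
Hence $q_k\ge r_n$ persists for all $k\geq2$, and $\zeta=\tau_\delta$. Up to that time $F_k\ge1/\beta_t$ for $k\geq2$. Since $\beta_{L/\gamma}=1$, we get $\tau_\delta\le L/\gamma$.

*(iii)* With non-negative rates, $\sum_kF_k$ has drift at most $C\sigma$, which gives the bound.

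For a non-decreasing schedule, let $S=\inf\{t:\beta_t>\sigma^{-1/2}\}$. Before $S$, and while $\overline F\le\sqrt\sigma/2$, all $A_k\ge\frac14$. Then $F_k^2$ has drift at most $-cF_k^2+C\sigma F_k\le C\sigma^2$. So $\overline F$ reaches $\sqrt\sigma/2$ by time $S\wedge t$ with probability at most $C\sigma t$.

Next, $\underline F$ reaches $\delta/4$ by time $t\wedge\tau_\delta$ with probability at most $C\sigma t$.

Finally, after $S$ and while $\underline F\le\delta/4$, any particle with $F_k\ge\delta/2$ has $|A_k|\le Ce^{-c/\sqrt\sigma}$. Thus $\sum_k(F_k-\delta/2)_+^3$ has drift at most $C\sigma$. Outside the first exceptional event it vanishes at time $S$, so it reaches $(\delta/2)^3$ during this phase, by time $t$, with probability at most $C\sigma t$. Adding the three bounds proves (iii). ∎

We now prepare the proof of Theorem 3.4. From here on the schedule is that of Definition 3.3.

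**Notation.** Fix $\delta>0$ such that distinct critical values differ by more than $3\delta$. For each local minimum $m$, let $D_m$ be the component of $\{f<f(m)+2\delta\}$ containing $m$. Take $\delta$ so small that $\overline{D_m}\subset\mathcal B_m$, and that on $D_m$ we have $\Delta f\ge c$ and $F\asymp|\nabla f|^2\asymp|h_m|^2$. Note that $\mathcal B_m\cap\{F<2\delta\}=D_m$.

Define three closed sets of configurations.

- $\mathcal Q_m$: each $x_k$ lies in some $D_{m_k}$ with $f(x_k)\le f(m_k)+\sigma L$, and $m$ is the lowest of the minima $m_k$.
- $\mathcal T_m$: some particle lies in $\{F\le\delta\}\setminus\mathcal B_m$. This set is empty for $m=x_*$.
- $\mathcal E_m$: $\underline F\ge\sigma L^2$.

Outside $\mathcal T_m\cup\mathcal E_m$, every lowest particle lies in $D_m$ and $0\le\underline F<\sigma L^2$.

Write $\mathcal S\leadsto\mathcal S'$ if there is $C$ such that, for small $\sigma$, from every configuration in $\mathcal S$ and every value of $\beta$, the swarm visits $\mathcal S'$ within time $L^C$ with probability at least $L^{-C}$. This relation is transitive, by the strong Markov property of $(\mathbf X,\beta)$.

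**Choosing $\beta$.** Let $I\subset[-L^3,L^3]$ be an interval of length one, which may depend on the starting configuration. With probability at least $L^{-10}$, the first restart occurs within time $1/L$, puts $\log\beta$ in $I$, and is followed by no other restart for time $L^5$.

This event is independent of the Brownian motions. When proving a relation $\leadsto$, we may therefore condition on it, and we then say that we *choose* $\beta$. During the initial wait, of length at most $1/L$, we use only $|A_k|\le C$.

**Lemma A.1 (The Best Value Is Kept).** *Fix $K\geq1$ and start in $\mathcal Q_m$. For small $\sigma$, the probability of visiting $\mathcal E_m$ before $\mathcal T_m$ and within time $L^K$ is at most $e^{-L^2/4}$. If $m=x_*$, then $\mathbb E\underline F_t\le C\sigma$ for $L\le t\le L^K$.*

*Proof.* Let $\zeta$ be the hitting time of $\mathcal T_m\cup\mathcal E_m$, and put $\Xi=e^{\underline F/(2\sigma)}$, so that $\Xi_0\le e^{L/2}$. A lowest particle has $A_k\ge1$. By (6), before $\zeta$ the drift of $\Xi$ is at most
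$$\Xi\Big(C-\frac{|\nabla f|^2}{4\sigma}\Big)\le\Xi\Big(C-\frac{c\underline F}\sigma\Big)\le C'-\Xi .$$
Thus $\mathbb E\,\Xi_{t\wedge\zeta}\le e^{L/2}+C't$. On $\mathcal E_m$ we have $\Xi\ge e^{L^2/2}$, so Markov's inequality gives the first claim.

The drift bound also gives $\mathbb E[\Xi_t;\,t<\zeta]\le e^{L/2-t}+C'$. The second claim follows from this and the first, since $\underline F\le2\sigma\Xi$ and $F$ is bounded. ∎

The next lemma is a version, with variable learning rates, of the known logarithmic passage time through saddles [13, 1, 10].

**Lemma A.2 (Settling).** *We have*
$$(\mathbb T^d)^n\leadsto\bigcup_m\mathcal Q_m,\qquad\mathcal T_m\leadsto\bigcup_{m':\,f(m')<f(m)}\mathcal Q_{m'} .$$

*Proof.* Choose $\beta\le1/(2\operatorname{osc}f)$, so that all $A_k\in[\frac14,C]$ after the wait, and run for time $L^2$. By (6), with probability $1-o(1)$ no $f(X^k)$ increases by more than $\delta/2$ over any time interval, the wait included.

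Let $q$ be a critical point that is not a minimum. In the Hessian splitting at $q$, write the local stable manifold as a graph $x_u=\Gamma(x_s)$, and put $\pi_q=x_u-\Gamma(x_s)$. The derivative of $\pi_q$ along $-\nabla f$ vanishes on $\{\pi_q=0\}$. It therefore equals $M(x)\pi_q$, with $M(q)$ positive definite.

Near $q$ we thus have $-\nabla f\cdot\nabla|\pi_q|^2\ge c|\pi_q|^2$ and $\Delta|\pi_q|^2\ge c$. For $\mathcal L=-A\nabla f\cdot\nabla+\sigma\Delta$ with $A\in[\frac14,C]$, and a large constant $K$,
$$\mathcal L\log(K\sigma+|\pi_q|^2)\ge\frac{(c-C/K)|\pi_q|^2+c\sigma}{K\sigma+|\pi_q|^2}\ge c'.$$

Take cutoffs $\chi_q\geq0$ with small disjoint supports, equal to one near $q$, and set
$$W=K_1Lf-\sum_q\chi_q\log(K\sigma+|\pi_q|^2).$$
Near each $q$, we have $\mathcal LW\le-c'+O(\sigma L)$. Outside fixed neighbourhoods of the critical points, $\mathcal LW\le-cK_1L+CL$, which is at most $-1$ for large $K_1$. Since $|W|\le CL$, each particle enters some set $D_{m'}\cap\{f\le f(m')+\delta\}$ in expected time $O(L)$.

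With probability $1-o(1)$, it does so by time $L^2/2$ and then remains in $D_{m'}$. There, $f-f(m')$ has drift at most $-c(f-f(m'))+C\sigma$. By Markov's inequality, at time $L^2$ it is at most $\sigma L$ with probability $1-o(1)$. This proves the first relation.

A particle starting in $\{F\le\delta\}\setminus\mathcal B_m$ remains in a component of $\{F<2\delta\}$ other than $D_m$. It therefore settles at a minimum $m'\ne m$ with $f(m')<f(m)+2\delta$. By the choice of $\delta$, this forces $f(m')<f(m)$. ∎

Now fix a local minimum $m\ne x_*$. Write $\mathcal S\leadsto_m\mathcal S'$ for $\mathcal S\leadsto\mathcal S'\cup\mathcal T_m\cup\mathcal E_m$. This relation is again transitive. In proving it we may stop the swarm on $\mathcal T_m\cup\mathcal E_m$, and so assume $0\le\underline F<\sigma L^2$.

Put $\rho=\sqrt\sigma L^2$. For an extremum $p$, define $\theta_p=O(L)$ by $e^{-\lambda_p\theta_p}=\rho$, and let
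$$\mathcal S_p(\theta,z,\varepsilon)=\big\{\mathbf x:\ x_1\in\mathcal B_p,\ |e^{\theta\Lambda_p}h_p(x_1)-z|\le\varepsilon\big\}.$$

**Lemma A.3 (Performing a Slide).** *Let $z'-z\in\mathbb Rv_p$. If $p=m$, assume that the segment $[z,z']$ avoids $0$. For every sufficiently small $\varepsilon>0$,*
$$\mathcal S_p(0,z,\varepsilon)\leadsto_m\mathcal S_p(\theta_p,z,2\varepsilon)\leadsto_m\mathcal S_p(\theta_p,z',3\varepsilon)\leadsto_m\mathcal S_p(0,z',4\varepsilon).$$

*Proof.* Drop the index $p$ from $h,\Lambda,\lambda$. In each of the three transitions, let $\dot\theta_t=\pm A_{t,1}$, starting from the value $0$ or $\theta_p$ that appears in the initial set. Put $Y_t=e^{\theta_t\Lambda}h(X^1_t)$. We claim that, with probability $1-o(1)$,
$$|e^{-\theta_p\Lambda}(Y_t-Y_0)|\le\rho L^{-1/4}\tag{8}$$
for $t\le3L^3$, as long as $\theta_t\in[-1,\theta_p+1]$.

While (8) holds, $|Y_t-Y_0|\le L^{-1/4}$, because $\|e^{\theta_p\Lambda}\|=1/\rho$. Hence $X^1$ stays in a fixed compact subset of $\mathcal B_p$, where the derivatives of $h$ are bounded. By (7), the stopped process in (8) is a martingale of variance $O(\sigma L^3)=O(\rho^2/L)$, plus a term $O(\sigma L^3)$. Doob's inequality proves the claim.

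If $p\ne m$, that compact set does not contain $m$. Since the swarm is outside $\mathcal T_m$, we then have $F_1\ge c$.

*First and third transitions.* By (8), it suffices to drive $\theta_t$ to its target within time $3L^3$, monotonically after the wait. There are three cases.

If descent is required, choose $\beta\le1/(2\operatorname{osc}f)$. Then $A_1\ge\frac14$, and the target is reached in time $O(L)$.

If ascent is required and $p\ne m$, then $F_1-\underline F\ge c/2$. Choose $\beta$ of constant order so that $r_*\le y_1\le C$ for time $L^2$. Then $A_1\le-c'$, and the target is again reached in time $O(L)$.

The remaining case is the third transition with $p=m$. Here $|Y_0|\ge c$. By (8),
$$h(X^1_t)=e^{-\theta_t\Lambda}Y_0+O\big(e^{-\lambda\theta_t}L^{-1/4}\big).$$
Put $g(\theta)=|e^{-\theta\Lambda}Y_0|^2$. Then $g(\theta)\ge ce^{-2\lambda\theta}$ for $\theta\ge-1$, and $-(\log g)'\ge c$. It follows that $F_1\asymp g(\theta_t)\ge c\rho^2$, which is much larger than $\underline F$. With $R_t=\beta_tg(\theta_t)$, we get
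$$c_1R_t\le y_1\le C_1R_t .$$

Let $K=r_*/c_1$, and choose $\beta$ so that $R\in[2K,10K]$ at the restart. Whenever $R_t\ge K$, Lemma 2.1(a) gives $\dot\theta_t\le-e^{-C_1R_t}$. If $R_t=K$, then
$$\frac d{dt}\log R_t\ge-L^{-2}+ce^{-C_1K}>0 .$$
So $R_t\ge K$ persists, $\theta_t$ decreases, and $g(\theta_t)\ge K/\beta_t$. At the restart $\beta\le C\rho^{-2}\le e^L$, and $g$ is bounded on $\theta\ge0$. Hence $\theta_t$ reaches $0$ within time $2L^3$.

*Second transition.* By (8), the wait changes $e^{\theta_p\Lambda}h(X^1)$ by $o(1)$. Choose $\log\beta\ge L^3-1$, so that $\beta\ge e^{L^2}$ for any time $O(L^4)$. While $F_1\ge2\sigma L^2$, Lemma 2.1(a) gives $|A_1|\le\sigma^2$. Over time $L^4$, the increments of $X^1$ are then those of $\sqrt{2\sigma}B^1$, up to $o(\rho)$.

Measure time from the restart, and note that $\sigma L^4=\rho^2$. By Brownian scaling and the full support of Wiener measure, for each $\eta>0$,
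$$\mathbb P\Big(\sup_{0\le s\le1}\big|\sqrt{2\sigma}B^1_{sL^4}-s\rho a\big|\le\eta\rho\Big)\ge c(\eta)>0,\tag{9}$$
uniformly for $a$ in a bounded subset of $\mathbb R^d$.

Take $a=z'-z$, so that $e^{\theta_p\Lambda}\rho a=a$. The particle is within $o(1)$ of $p$, where $Dh=I+o(1)$. On the event in (9), the increment of $e^{\theta_p\Lambda}h(X^1)$ at time $sL^4$ is therefore $sa$, up to an error of at most $2\eta$. Take $\eta=\varepsilon/4$.

The condition $F_1\ge2\sigma L^2$ persists on this event. For $p\ne m$ we have $F_1\ge c$. For $p=m$ the segment avoids $0$, so $F_1\ge c\rho^2$. At time $L^4$ the swarm is in $\mathcal S_p(\theta_p,z',3\varepsilon)$. ∎

**Lemma A.4 (Leaving a Collapsed State).** *Let $\mathcal Q_m^0\subset\mathcal Q_m$ consist of the configurations with all particles in $D_m$. For every small $\varepsilon>0$, up to relabelling the particles,*
$$\mathcal Q_m^0\leadsto_m\mathcal S_m(0,v_m,4\varepsilon)\cup\mathcal S_m(0,-v_m,4\varepsilon).$$

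*Proof.* We first make $\overline F$ reach $\rho^2$. Choose $\log\beta\ge L^3-1$. We may assume that this level is not reached during the wait. Measure time from the restart, and let $\zeta$ be the hitting time of the level.

For $t\le KL^4$, with $K$ fixed, a highest particle has $A_k\le0$ unless $\overline F-\underline F\le\eta:=r_*e^{-L^2}$. Before $\zeta$, the drift of $\overline F$ is thus at least
$$c\sigma-C\sum_{k\ne l}\mathbf 1_{\{|F_k-F_l|\le\eta\}}|\nabla f(X^k)|^2 .$$

The quadratic variation of $F_k-F_l$ grows at rate at least $2\sigma|\nabla f(X^k)|^2$. By Tanaka's formula, its expected local time at each level is at most $C(1+t)$. The occupation times formula bounds the expected time integral of the sum above by $C\eta(1+t)/\sigma=o(\sigma)$. Therefore
$$c\sigma\,\mathbb E[\zeta\wedge KL^4]\le\rho^2+o(\sigma).$$
For large $K$, this gives $\mathbb P(\zeta\le KL^4)\ge\frac12$.

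Now start from a configuration with $x_1\in D_m$ and $F_1=\rho^2$, so that $|h_m(x_1)|\asymp\rho$. Let $v\in\{v_m,-v_m\}$ satisfy $\langle h_m(x_1),v\rangle\ge0$. The segment from $h_m(x_1)$ to $\rho v$ stays at distance at least $c\rho$ from $0$.

Choose $\log\beta\ge L^3-1$ again. The wait moves the particle by $o(\rho)$. Apply (9) with $a=v-h_m(x_1)/\rho$ and a small tolerance, as in the second transition of Lemma A.3. With probability bounded below, the particle follows the segment and ends with $|h_m(X^1)-\rho v|\le3\varepsilon\rho$.

The swarm is then in $\mathcal S_m(\theta_m,v,3\varepsilon)$. The third transition of Lemma A.3, with $z=z'=v$, completes the proof. ∎

**Proof of Theorem 3.4.** Start in $\mathcal Q_m$ with $m\ne x_*$. If the configuration is not in $\mathcal Q_m^0$, some particle is within $o(1)$ of a local minimum other than $m$. Otherwise, Lemma A.4 brings a particle into any prescribed neighbourhood of the pair of points $h_m^{-1}(\pm v_m)$.

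By accessibility, each of these finitely many points is joined to $\mathcal B_{x_*}$ by a finite chain of slides avoiding $m$. Apply Lemma A.3 along the chain, choosing the tolerances backwards from its end. The first transition of that lemma, with $p=x_*$, then brings the particle within $o(1)$ of $x_*$, so the swarm is in $\mathcal T_m$.

This proves $\mathcal Q_m\leadsto\mathcal T_m\cup\mathcal E_m$. By Lemma A.1, the probability of meeting $\mathcal E_m$ first is smaller than every power of $1/L$. Hence $\mathcal Q_m\leadsto\mathcal T_m$.

There are finitely many local minima, so Lemma A.2 and induction on $f(m)$ give $(\mathbb T^d)^n\leadsto\mathcal Q_{x_*}$, say with exponent $C_0$. Repeat the attempt $\lceil L^{C_0+2}\rceil$ times. Every time window of length $T=2L^{2C_0+2}$ then contains a visit to $\mathcal Q_{x_*}$, except with probability at most $e^{-L^2}$.

For $t\ge T+L$, apply this to the window $[t-L-T,\,t-L]$, and use Lemma A.1 from the first visit in that window. We obtain
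$$\mathbb E\min_kf(X^k_t)-\min f\le C\sigma+e^{-L^2}\operatorname{osc}f\le C'\sigma .\qquad∎$$
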